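\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{CC}{Corollary}
\newtheorem{TT}{Theorem}
\newtheorem{LL}{Lemma}
\newtheorem{DD}{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\End}{\hfill$\square$\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Cliques and Colorings\\[4mm] of Master Corner Polyhedra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
{\small\noindent
We study the graph of the master corner polyhedron $P(G,g_0),$ where $G$ is any Abelian group of order $D$ and $g_0\neq0.$
Its largest complete subgraph is shown to have $\Theta(D^2)$ vertices: at most $D^2/24+5D/4$ in general,
and exactly $(D+2)(D+4)/24$ when $G$ has exponent~2.
Its chromatic number, however, is superpolynomial. We prove that it equals
$D^{\log\log D-\log\log\log D+O(1)}$ as $D\to\infty,$ with logarithms to the base~2.
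Finally, we ask for an integer linear function that takes different values at the ends of every edge,
and so breaks all ties in all group problems with positive costs.
Coefficients of size $D^{\Theta(\log D)}$ are necessary and sufficient for this.
All implied constants are absolute.}

\section{Introduction}

In Gomory's approach to integer programming \cite{Gom69}, a program is relaxed to a minimization problem over a finite Abelian group $G.$
Let $D=|G|,$ $G^+=G\setminus\{0\},$ and $g_0\in G^+.$
The feasible points of the master problem are the non-negative integer vectors $t=(t(g),g\in G^+)$ with
\begin{equation}\label{group}
\sigma(t):=\sum_{g\in G^+}t(g)g=g_0.
\end{equation}
We call them solutions. Their convex hull is the master corner polyhedron $P(G,g_0).$
Setting $t(g)=0$ outside a set $H\subseteq G^+$ gives a face of it, the corner polyhedron $P(G,H,g_0).$
The assumption $g_0\neq0$ is in force throughout.

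The graph of $P(G,g_0)$ is formed by its vertices and bounded edges.
Shlyk \cite{Shl11} showed that any two vertices are at distance at most 2 in this graph,
and he built complete subgraphs by iterating his $\mu$-operations.
Each operation lowers the sum of the components of a vertex, so these subgraphs have fewer than $D$ vertices.
His results suggest two questions about how tightly the graph is connected.
How large can a complete subgraph be? And how many colors are needed to color the graph?
We denote the two numbers by $\omega(G,g_0)$ and $\chi(G,g_0).$

To our knowledge, neither has been studied.
The recent paper \cite{Chi26} bounds the number of edges of corner polyhedra, with emphasis on fixed dimension.
The closest work concerns other polyhedra.
Clique numbers of polyhedral graphs were proposed by Bondarenko as a measure of complexity, see \cite{BM08},
and for the shortest path polyhedron the clique number is quadratic in the number of nodes \cite{Mak04}.
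Although $P(G,g_0)$ is a linear image of a path polyhedron, clique numbers can grow under linear maps, so this bound does not transfer.
We do use the underlying idea that two paths through a common node can exchange their halves.
Kane, Lovett, and Rao \cite{KLR17} estimated independent sets in the graph of the Birkhoff polytope, as well as its linear colorings.
Recursive halving and restriction to a popular pattern, which we use in Section~4, appear in their work.
Weights that isolate a vertex are also studied in derandomization \cite{GTV17}, where a list of weight vectors is allowed.

We need two facts from \cite{Gom69}.
First, $P(G,g_0)$ is a polyhedron whose recession cone is the non-negative orthant.
Second, every vertex $t$ is irreducible: $\sigma$ is injective on the set $[0,t]$ of integer vectors $u$ with $0\le u\le t.$
Hence two distinct vertices never satisfy $t\le t',$ and $\prod_g(1+t(g))\le D.$
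Write $L=\log D,$ all logarithms being binary, and let $G_u=\{g\mid u(g)>0\}$ be the support of $u.$
A vertex is given by at most $L$ pairs $(g,t(g))$ with $t(g)<D,$ so the vertex set $V$ satisfies
\begin{equation}\label{count}
|G_t|\le L \quad (t\in V), \qquad |V|\le D^{2L}.
\end{equation}

The plan of the paper is as follows.
Section 2 gives a necessary and a sufficient condition for adjacency.
In Section 3, we prove that $\omega(G,g_0)=\Theta(D^2)$ and find its exact value for groups of exponent 2, which are asymptotically extremal.
Section 4 contains the main result,
$$
\chi(G,g_0)=D^{\log\log D-\log\log\log D+O(1)}\qquad (D\to\infty).
$$
Thus the chromatic number is superpolynomial and, up to a polynomial factor, depends only on the order of the group.
In Section 5, we show that a coloring by the values of an integer linear function needs coefficients of size $D^{\Theta(\log D)}.$
Section 6 lists some consequences and open questions.
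Implied constants never depend on $G$ or $g_0,$ and ``large $D$'' means that $D$ exceeds an absolute constant.

The unit vectors of $\mathbb{R}^{G^+}$ are denoted by $e_g.$
We often view a solution as a multiset and call its elements parts.
In $\mathbb{Z}^k,$ the unit vectors are $\delta_i$ and the all-ones vector is $\one.$
For $x\in G^k,$ $y\in\mathbb{Z}^k,$ and $J\subseteq\{1,\ldots,k\},$ we put
$yx=\sum_iy_ix_i,$ $|y|=\sum_iy_i,$ and $x(J)=\sum_{i\in J}x_i.$

\section{Conditions for adjacency}

This section collects the tools used later. All upper bounds on $\omega$ and $\chi$ rest on the first lemma.

\begin{LL}\label{exch}
Let $t$ and $t'$ be adjacent vertices, and let $u\in[0,t]$ and $u'\in[0,t']$ satisfy $\sigma(u)=\sigma(u').$ Then
\begin{itemize}
\item[{\rm(i)}] $u'-u=\lambda(t'-t)$ for some $\lambda,$ $0\le\lambda\le1;$
\item[{\rm(ii)}] if $0<\lambda<1,$ there are $z\in[0,t],$ $z'\in[0,t'],$ and an integer $q\ge2$ with
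$$
z\neq0,\quad z\le u,\quad z\le t-u,\quad \sigma(z)=\sigma(z'),\quad z'-z=(t'-t)/q;
$$
\item[{\rm(iii)}] if $u$ and $t-u$ have disjoint supports, then $u=u'$ or $t-u=t'-u'.$
\end{itemize}
\end{LL}

\Proof
The points $t+(u'-u)$ and $t'-(u'-u)$ are solutions, and their midpoint lies on the edge joining $t$ and $t'.$
Since the edge is a face, it contains both. This gives (i).

For (ii), write $\lambda=p/q$ in lowest terms and let $d=t'-t.$
Both $d$ and $pd/q$ are integer vectors in the kernel of $\sigma,$ hence so is $d/q.$
Let $z'$ and $z$ be its positive and negative parts.
Then $z'\le t',$ and $z\neq0$ because $t\not\le t'.$
The inequalities $u+pd/q=u'\ge0$ and $t-u+(q-p)d/q=t'-u'\ge0$ give $u\ge pz$ and $t-u\ge(q-p)z.$

Under the assumption of (iii) no such $z$ exists, so $\lambda$ is 0 or 1. \End

\begin{LL}\label{face}
Give positive weights to the elements of a set $H\subseteq G^+,$ and let $\mathcal S$ be the set of solutions of least weight among those supported in $H.$
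Then the convex hull of $\mathcal S$ is a face of $P(G,g_0).$
If $t,t'\in\mathcal S$ are distinct and no third member of $\mathcal S$ is supported in $G_t\cup G_{t'},$ then $t$ and $t'$ are adjacent vertices.
\end{LL}

\Proof
Every face is the convex hull of the solutions it contains.
The first face is obtained by minimizing a linear function over the face $P(G,H,g_0).$
Setting the coordinates outside $G_t\cup G_{t'}$ to zero gives a further face, which is the segment joining $t$ and $t'.$ \End

The next lemma supplies many solutions that have one heavy part and $k$ freely chosen light parts.
The heavy part lets us treat all pairs $(G,g_0)$ at once. The set $B$ is a Bohr set of rank one, cf.~\cite{TV06}.

\begin{LL}\label{bohr}
For each $k\ge1$ there is a set $B\subseteq G$ with $0\in B$ and the following properties.
\begin{itemize}
\item[{\rm(i)}] Every non-empty $Z\subseteq G$ contains an element $z$ with $|(Z-z)\cap B|\ge|Z|/(18k).$ In particular, $|B|\ge D/(18k).$
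\item[{\rm(ii)}] Let $C=(B+B)\setminus\{0\},$ $x\in C^k,$ and $f=g_0-\one x.$ Then $f\in G^+\setminus C.$
Give $f$ the weight $k+1$ and each element of $C$ the weight $1,$ so that the solution
$$
t_x=e_f+e_{x_1}+\dots+e_{x_k}
$$
has weight $2k+1.$ Then every solution of weight at most $2k+1$ supported in $C\cup\{f\}$
consists of one part $f$ and at most $k$ parts from $C,$ whose sum is $\one x.$
\end{itemize}
\end{LL}

\Proof
As $g_0\neq0,$ some homomorphism $\xi:G\to\mathbb{R}/\mathbb{Z}$ does not vanish at $g_0.$
After replacing $\xi$ by a multiple, $\|\xi(g_0)\|\ge1/3,$ where $\|\cdot\|$ is the distance to $0.$
Let $B=\{g\in G\mid\|\xi(g)\|<1/(18k)\}.$
For (i), cut the circle into $18k$ equal half-open arcs and choose $z$ with $\xi(z)$ in an arc that receives the most elements of $Z.$

By construction, $g_0$ is not a sum of $6k$ or fewer elements of $B.$ Hence $f\notin B+B.$
A solution as in (ii) cannot have two parts $f,$ since these weigh $2k+2.$
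If it had none, $g_0$ would be a sum of at most $4k+2\le6k$ elements of $B.$ \End

\section{Complete subgraphs}

In this section, we show that all but fewer than $D$ vertices of a clique are encoded by triples drawn from a set of at most half of the group.
We then construct cliques from such triples.

Fix a clique $K$ with $|K|\ge2.$ For $h\in G,$ let $K_h$ be the set of those $t\in K$ for which some $u\in[0,t]$ has $\sigma(u)=h.$
This $u$ is unique by irreducibility, and we denote it by $t[h].$
Note that $K_{g_0-h}=K_h$ and $t[g_0-h]=t-t[h].$

\begin{LL}\label{potential}
There are numbers $0\le\lambda(h)\le1$ and vectors $v_h,$ $h\in G,$ such that
\begin{equation}\label{affine}
t[h]=\lambda(h)t+v_h\quad\text{for all }t\in K_h.
\end{equation}
Moreover, $\lambda(0)=0,$ $\lambda(h)+\lambda(g_0-h)=1,$ and $\lambda(h)\in\{0,1\}$ whenever $|K_h|\le1$ and $2h\neq g_0.$
\end{LL}

\Proof
Let $|K_h|\ge2.$ For distinct $t_i,t_j\in K_h,$ Lemma \ref{exch} gives $t_j[h]-t_i[h]=\lambda_{ij}(t_j-t_i).$
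For three distinct vertices we obtain
$$
\lambda_{12}(t_2-t_1)+\lambda_{23}(t_3-t_2)=\lambda_{13}(t_3-t_1).
$$
Three vertices are not collinear, so $\lambda_{12}=\lambda_{23}=\lambda_{13}.$
Thus all pairs in $K_h$ have the same coefficient $\lambda(h),$ and (\ref{affine}) follows.
This coefficient is unique, so $\lambda(0)=0$ and $\lambda(g_0-h)=1-\lambda(h).$

If $|K_h|\le1,$ then (\ref{affine}) can be met with any $\lambda(h).$
Take $1/2$ if $2h=g_0.$ Otherwise assign 0 to one of $h,$ $g_0-h$ and 1 to the other. \End

\begin{LL}\label{triples}
Let $A=\{h\in G\mid\lambda(h)=0\}.$ Then $0\in A,$ $A\cap(g_0-A)=\emptyset,$ and
$$
|K|\le|\{g\in G^+\mid\langle g\rangle\not\subseteq A\}|+T(A),
$$
where $\langle g\rangle$ is the subgroup generated by $g,$ and $T(A)$ is the number of multisets $\{a,b,c\}$ in $A\setminus\{0\}$ with $a+b+c=g_0.$
\end{LL}

\Proof
The first two assertions follow from Lemma \ref{potential}.
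Call $t\in K$ exceptional if $jg\notin A$ for some $g\in G_t$ and $1\le j\le t(g).$
Given $g$ with $\langle g\rangle\not\subseteq A,$ let $j$ be the least positive integer with $h=jg\notin A.$
If $t\in K$ and $t(g)\ge j,$ then $t[h]=je_g,$ so $t=(je_g-v_h)/\lambda(h)$ by (\ref{affine}).
Thus each such $g$ accounts for at most one exceptional vertex.

Let $t\in K$ be non-exceptional. Then $|G_t|\ge2,$ since $g_0\notin A.$
Go from $0$ to $t$ by unit steps, filling the coordinates one after another.
For each point $u$ of this chain, the supports of $u$ and $t-u$ have at most one common element.
We claim that $\lambda(h)\in\{0,1\}$ for $h=\sigma(u).$

If $2h=g_0,$ irreducibility gives $u=t-u,$ which contradicts $|G_t|\ge2.$
So if $0<\lambda(h)<1,$ there is another vertex $t'\in K_h,$ and Lemma \ref{exch} (ii) applies to $u$ and $t'[h].$
Since $z\le u$ and $z\le t-u,$ we have $z=je_g$ with $1\le j\le t(g).$
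Now $t,t'\in K_{jg}$ and $t'[jg]-t[jg]=z'-z=(t'-t)/q.$
Hence $\lambda(jg)=1/q\neq0$ and $t$ is exceptional. This contradiction proves the claim.

Along the chain, $\lambda$ goes from $\lambda(0)=0$ to $\lambda(g_0)=1.$
So there is a step from $u$ to $u+e_g$ with $\lambda(\sigma(u))=0$ and $\lambda(\sigma(u)+g)=1.$
The elements $a=\sigma(u),$ $b=g,$ and $c=g_0-a-b$ all lie in $A.$
None of them is zero, because no two elements of $A$ add up to $g_0.$
By (\ref{affine}),
$$
t=t[a]+t[b]+t[c]=v_a+v_b+v_c,
$$
so the multiset $\{a,b,c\}$ determines $t.$ \End

\begin{TT}\label{cliqueupper}
For all $G$ and $g_0\neq0,$ $\omega(G,g_0)\le D^2/24+5D/4.$
If $G$ has exponent $2,$ then
$$
\omega(G,g_0)=\frac{(D+2)(D+4)}{24}.
$$
\end{TT}

\Proof
Both expressions are at least 1, so for the upper bounds we may take $|K|\ge2.$
Put $n=|A|-1\le D/2-1.$
In $A\setminus\{0\}$ there are at most $n^2$ ordered triples with sum $g_0,$ and each non-identity permutation of the three places fixes at most $n$ of them.
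Counting orbits gives $T(A)\le(n^2+5n)/6\le D^2/24+D/4.$
The first bound now follows from Lemma~\ref{triples}.

Let $G$ have exponent 2. By irreducibility, all vertices are 0/1 vectors, so the case $0<\lambda<1$ of Lemma \ref{exch} cannot occur.
Also $2h\neq g_0$ for all $h.$ Hence $\lambda$ takes only the values 0 and 1, and $|A|=D/2.$
A triple with a repeated element would contain $g_0\notin A,$ so $T(A)\le n(n-1)/6.$ Therefore
\begin{equation}\label{exact}
|K|\le n+1+\frac{n(n-1)}{6}=\frac{(D+2)(D+4)}{24},\qquad n=\frac D2-1.
\end{equation}

To attain this bound, take a subgroup $U$ of index 2 with $g_0\notin U,$ and let $Y=(g_0+U)\setminus\{g_0\}.$
Give the weight 1 to the elements of $Y,$ the weight 2 to those of $U\setminus\{0\},$ and the weight 3 to $g_0.$
Every solution has an odd number of parts outside $U.$ Hence the least weight is 3, and it is attained exactly by
$e_{g_0},$ by the $n$ points $e_a+e_{g_0-a}$ with $a\in Y,$ and by the triples in $Y$ with sum $g_0.$
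These triples have distinct elements, and any two distinct elements of $Y$ lie in exactly one of them.
So the total number of these solutions is the one in (\ref{exact}).

A solution of the first two kinds has a part that occurs in no other solution of the list.
A triple shares at most one part with any other solution of the list.
Thus no support is covered by two others, and by Lemma~\ref{face} the list is a clique. \End

\noindent{\bf Example 1.}
Let $G=\mathbb{Z}_2^3$ and $g_0=100.$ The tables in \cite{Shl11} list eight vertices: $e_{100},$ three with two parts, and four with three parts.
Theorem \ref{cliqueupper} gives $\omega=5,$ attained by the first four vertices and one triple.
The triples $t=e_{010}+e_{001}+e_{111}$ and $t'=e_{010}+e_{101}+e_{011},$ for instance, are not adjacent.
Indeed, $u=e_{001}$ and $u'=e_{010}+e_{011}$ have the same sum, but $u'-u$ is not a multiple of $t'-t.$

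\medskip
The leading constant depends on the group.

\begin{CC}\label{prime}
If $D$ is prime and $g_0\neq0,$ then $\omega(G,g_0)\le D^2/32+O(D).$
\end{CC}

\Proof
Let $m=|A|\le D/2,$ and let $r(h)$ count the ordered pairs in $A$ with sum $h.$
Pollard's theorem \cite{Pol74} states that $\sum_h\min(r(h),s)\ge s\min(D,2m-s)$ for integers $1\le s\le m.$
Since $\sum_hr(h)=m^2,$ we get
$\sum_{c\in A}r(g_0-c)\le ms+m^2-s(2m-s).$
For $s=\lceil m/2\rceil$ this is at most $(3m^2+1)/4.$
Hence $T(A)\le D^2/32+O(D),$ and Lemma \ref{triples} applies. \End

The order of growth, however, is the same for all groups.

\begin{TT}\label{cliquelower}
There is an absolute constant $c_0>0$ such that $\omega(G,g_0)\ge c_0D^2$ for all $G$ and $g_0\neq0.$
\end{TT}

\Proof
We may assume that $D$ is large.
For $m=2,3,$ let $X_m=\{x\in G\mid mx=g_0\}$ and $d_m=|X_m|/D.$
The set $X_m$ is empty or a coset of $\{x\mid mx=0\},$ and it misses $0.$ So $d_m\le1/2.$
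The two subgroups meet trivially, so $d_2d_3\le1/D.$

Consider a uniformly random ordered triple $(a,b,c)$ with sum $g_0.$ Its entries are uniform and pairwise independent.
They cannot all lie in $X_2,$ and if two lie in $X_3,$ so does the third.
Call the triple good if its entries are distinct, avoid $X_2\cup\{0,g_0\},$ and do not all lie in $X_3.$
By inclusion and exclusion, this has probability at least
$$
1-3d_2+3d_2^2-d_3^2-9/D.
$$
Here $1-3d_2+3d_2^2\ge1/4,$ $d_3^2\le1/4,$ and $\min(d_2,d_3)\le D^{-1/2}.$ So there are at least $D^2/5$ good triples.

Let $Q$ be a uniformly random subset of $G,$ and put
$$
Y=\{x\in Q\setminus\{0,g_0\}\mid g_0-x\notin Q,\ \ g_0-2x\notin Q\setminus\{x\}\}.
$$
For an entry $a$ of a good triple, $g_0-a=b+c$ is none of $a,b,c,$ and $g_0-2a=b+c-a$ is neither $b$ nor $c.$
So the triple lies in $Y$ once $Q$ contains its three entries and omits at most six other elements.
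This has probability at least $2^{-9}.$ Fix $Y$ containing $\Omega(D^2)$ good triples, now regarded as sets.

Give unit weights to $Y.$ Every solution supported in $Y$ has at least three parts.
If it has exactly three, they are distinct or the solution is $3e_x$ with $x\in X_3.$
Two different three-element sets with sum $g_0$ share at most one element.
So for distinct good triples $t,t'$ in $Y,$ the lightest solutions supported in $G_t\cup G_{t'}$ are $t,$ $t',$ and possibly some points $3e_x,$ $x\in X_3.$
A good triple has at most one part in $X_3.$ Hence $t$ has a part outside $G_{t'}\cup X_3,$ and $t'$ has a part outside $G_t\cup X_3.$
These solutions are therefore linearly independent. By Lemma \ref{face} they span a face that is a simplex, so $t$ and $t'$ are adjacent vertices. \End

\section{Colorings}

This section determines the chromatic number up to a factor $D^{O(1)}.$
We first construct large independent sets by a parity-check scheme like that of the Hamming code.
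We then find a face in which all independent sets are small.
Both bounds are governed by the vertices with about $k_0$ distinct parts, where
$$
k_0=\frac{L}{\log L},\qquad \nu=\log k_0=\log\log D-\log\log\log D.
$$

\subsection{Signatures of vertices}

\begin{DD}
Let $t$ be a vertex with $|G_t|=k,$ and let $r=\lceil\log k\rceil.$
Label the elements of $G_t$ by distinct binary words of length $r.$
Let $u_i$ agree with $t$ on the elements whose label has $i$-th digit $1,$ and vanish elsewhere.
The tuple $(\sigma(u_1),\ldots,\sigma(u_r))\in G^r$ is called a signature of $t.$
\end{DD}

By irreducibility, different labelings give different signatures. So $t$ has at least $k!$ of them.
Put $\kappa(t)=\sum_{g\in G_t}g.$

\begin{LL}\label{signature}
If adjacent vertices $t$ and $t'$ have a common signature, then $\kappa(t)\neq\kappa(t').$
\end{LL}

\Proof
Take labelings of $G_t$ and $G_{t'}$ with $\sigma(u_i)=\sigma(u_i')$ for all $i.$
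By Lemma \ref{exch} (iii), either $u_i=u_i'$ or $t-u_i=t'-u_i'.$
Put $\lambda_i=0$ in the first case and $\lambda_i=1$ in the second.

Let $g\in G_t$ and $t(g)\neq t'(g).$
The numbers $u_i'(g)$ and $t'(g)-u_i'(g)$ belong to $\{0,t'(g)\},$ so neither equals $t(g).$
If $\lambda_i=0,$ this forces $u_i(g)=0,$ and if $\lambda_i=1,$ it forces $u_i(g)=t(g).$
Thus $g$ has the label $\lambda_1\ldots\lambda_r.$
It follows that $t$ and $t'$ differ at no more than one element of $G_t$ and, by symmetry, at no more than one element of $G_{t'}.$

Distinct vertices are incomparable, so there are $g$ and $g'$ with $t(g)>t'(g)$ and $t(g')<t'(g').$
By the above, $g\notin G_{t'},$ $g'\notin G_t,$ and the vertices agree elsewhere.
Hence $\kappa(t)-\kappa(t')=g-g'\neq0.$ \End

\noindent{\bf Example 2.}
In $P(\mathbb{Z}_6,3),$ the vertices $e_1+2e_4$ and $e_1+e_2$ are related by a $\mu$-operation and are therefore adjacent \cite{Shl11}.
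Both have the signatures $(1)$ and $(2),$ so signatures alone do not separate them. The values of $\kappa$ are $5$ and $3.$

\medskip
Fixing one signature for each vertex already gives a coloring with $D^{\log\log D+O(1)}$ colors.
We save more by using all $k!$ signatures, through the standard passage from a fractional cover to an integral one, cf.~\cite{Lov75}.

\begin{LL}\label{colorupper}
If $L\ge16,$ then $\chi(G,g_0)\le D^{\nu+6}.$
\end{LL}

\Proof
Fix $k$ such that some vertex has $|G_t|=k,$ and let $r=\lceil\log k\rceil.$ Then $k\le L$ and $k!\le D^r.$
Choose
$$
m_k=\lceil2L^2D^r/k!\rceil\le3L^2D^{1+\log k}/k!
$$
elements of $G^r$ independently and uniformly.
A given vertex with $|G_t|=k$ has no signature among them with probability at most $\exp(-2L^2).$
As $|V|\le2^{2L^2}$ by (\ref{count}), some choice contains a signature of every such vertex.
Color $t$ by the number $k,$ one of its signatures from this choice, and $\kappa(t).$
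By Lemma \ref{signature} the coloring is proper, so
\begin{equation}\label{maxk}
\chi(G,g_0)\le3L^3D^2\max_{1\le k\le L}\frac{D^{\log k}}{k!}.
\end{equation}

Since $k!\ge(k/4)^k\ge k^k/D^2,$ the logarithm of the last fraction is at most $(L-k)\log k+2L.$
For $k\le k_0$ we have $(L-k)\log k\le\nu L.$
For $k=sk_0$ with $s\ge1,$ we have $\log k\ge\nu\ge\frac12\log L,$ and so
$$
(L-k)\log k\le\nu L+L\log s-sL/2\le(\nu+1)L.
$$
Thus the maximum in (\ref{maxk}) is at most $D^{\nu+3}.$ Finally, $3L^3\le D$ for $L\ge16.$ \End

\subsection{Transversal faces}

We now construct faces whose vertices take exactly one part from each of $k$ large classes.
Adjacency in such a face can be read off from sums of parts.

\begin{LL}\label{transversal}
Let $k\ge2$ and $D\ge2^{10k}.$ There exist a set $N\subseteq G$ with $|N|\ge2^{-10k}D,$
a set $X\subseteq N^k$ of at least $|N|^k/D$ tuples with a common sum, and distinct vertices $s_z,$ $z\in X,$ of $P(G,g_0)$ with the following property.
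If $z\neq z'$ and $s_z,$ $s_{z'}$ are not adjacent, then
\begin{equation}\label{split}
z(J)=z'(J)\ \text{ for some }J\text{ with }\ \emptyset\neq J\subsetneq\{i\mid z_i\neq z_i'\}.
\end{equation}
\end{LL}

\Proof
We first choose a large set $N$ whose sums fill only a small part of $G.$
Put $M=18k\cdot4^k,$ so that $1<M\le D.$
In a composition series of $G,$ take consecutive subgroups $G'\supset G''$ with $[G:G']<M\le[G:G''].$
Let $q=[G:G'']$ and $p=[G':G''],$ and let $\phi:G'\to\mathbb{Z}_p$ have the kernel $G''.$
The integer $\ell=\lfloor(q/M-1)/(2k)\rfloor$ satisfies $0\le\ell<p.$ Put
$$
Z=\phi^{-1}(\{0,\ldots,\ell\}),\qquad W=\phi^{-1}(\{-k\ell,\ldots,k\ell\}).
$$
Each fiber of $\phi$ has $D/q$ elements, and $2k\ell+1\le q/M\le(2k+1)(\ell+1).$
Hence $|W|\le D/M$ and $|Z|\ge D/((2k+1)M).$

Take $B$ and $C$ from Lemma \ref{bohr}, and let $N$ be the intersection of $B$ with the translate of $Z$ given by Lemma \ref{bohr} (i).
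Then $0\in N$ and
$$
|N|\ge\frac{D}{18k(2k+1)M}\ge\frac{D}{972k^34^k}\ge2^{-10k}D.
$$
A difference of two sums of $k$ elements of $N$ lies in $W.$
As $0\in N,$ the same holds for sums of at most $k$ elements.

Next we choose $h\in B^k$ such that
\begin{equation}\label{tags}
(y-\one)h\notin W\quad\text{for all }y\in\mathbb{Z}_{\ge0}^k,\ |y|\le k,\ y\neq\one.
\end{equation}
Each such $y$ has a zero entry, so some $h_i$ occurs in $(y-\one)h$ with the coefficient $-1.$
For uniformly random $h,$ the condition for this $y$ therefore fails with probability at most $|W|/|B|\le4^{-k}.$
There are fewer than $\binom{2k}{k}\le4^k$ vectors $y,$ so a suitable $h$ exists.
The cases $y=\one-\delta_i$ and $y=\one+\delta_i-\delta_j$ of (\ref{tags}) show that the classes $h_i+N$ miss $0$ and are pairwise disjoint.
In particular, they lie in $C.$

Let $X$ consist of all tuples in $N^k$ with one most frequent value of the sum. Then $|X|\ge|N|^k/D.$
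For $z\in X$ put $s_z=t_{h+z}.$ These solutions are distinct and have the same heavy part $f.$
Consider any solution of weight at most $2k+1$ supported on $f$ and the classes, and let it have $y_i$ parts in $h_i+N.$
By Lemma~\ref{bohr} (ii), $|y|\le k$ and these parts add up to $\one h+\one z,$ $z\in X.$
Hence $(y-\one)h\in W,$ and $y=\one$ by (\ref{tags}).

Thus the points $s_z$ are exactly the lightest solutions with this support.
By Lemma \ref{face} they span a face, and being 0/1 vectors, they are all vertices.
If $s_z$ and $s_{z'}$ are distinct and not adjacent, a third point $s_{z''}$ is supported in the union of their supports.
Then $z_i''\in\{z_i,z_i'\}$ for all $i,$ and $J=\{i\mid z_i''\neq z_i\}$ satisfies (\ref{split}). \End

\begin{LL}\label{halving}
Let $N\subseteq G,$ $|N|=n\ge1,$ and $k=2^r.$
Let $S\subseteq N^k$ be a set of tuples with a common sum such that any two distinct members satisfy {\rm(\ref{split})}.
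Then $|S|\le4^kn^{k-1-r}.$
\end{LL}

\Proof
We use induction on $r.$ If $k=1,$ then $|S|\le1.$
Let $k\ge2$ and fix $z'\in S.$
Every $z\in S,$ including $z',$ satisfies $z(J)=z'(J)$ for some non-empty proper subset $J$ of $\{1,\ldots,k\}.$
The total sums agree, so we may pass to the complement and assume $|J|\le k/2.$

Fix $J$ and extend it to a set $J^*$ of size $k/2.$
The equation $z(J)=z'(J)$ leaves at most $n^{k/2-1}$ choices for the entries of $z$ on $J^*.$
For each choice, the remaining halves of the corresponding tuples in $S$ satisfy the hypotheses with $k/2$ in place of $k.$
Summing over $J,$ we obtain
$$
|S|\le2^k\cdot n^{k/2-1}\cdot4^{k/2}n^{k/2-r}=4^kn^{k-1-r},
$$
as required. \End

\subsection{The chromatic number}

\begin{TT}\label{chromatic}
For every Abelian group $G$ of large order $D$ and every $g_0\neq0,$
$$
D^{\nu-13}\le\chi(G,g_0)\le D^{\nu+6},\qquad\text{where }\ \nu=\log\log D-\log\log\log D.
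$$
\end{TT}

\Proof
The upper bound is Lemma \ref{colorupper}.
Let $r=\lfloor\nu\rfloor$ and $k=2^r\le k_0.$
For large $D$ we have $k\ge2$ and $10k\le L,$ so Lemma \ref{transversal} applies.
Put $n=|N|.$ By Lemma \ref{halving}, an independent set contains at most $4^kn^{k-1-r}$ of the vertices $s_z.$
There are at least $n^k/D$ of these vertices, so
$$
\chi(G,g_0)\ge\frac{n^{r+1}}{4^kD}\ge D^r\,2^{-10k(r+1)-2k}.
$$
Since $2k\le L,$ we have $r+1\le\log L,$ and hence $k(r+1)\le L.$
The right-hand side is thus at least $D^{r-12}\ge D^{\nu-13}.$ \End

\section{Tie-breaking vectors}

In this section, we restrict the colorings to linear ones and show that they are far more expensive.

\begin{DD}
An integer vector $w=(w(g),g\in G^+)$ is tie-breaking if $wt\neq wt'$ for all adjacent vertices $t,t'$ of $P(G,g_0).$
Let $\rho(G,g_0)$ be the least value of $\max_g|w(g)|$ over such vectors.
\end{DD}

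The bounded faces of $P(G,g_0)$ are exactly the optimal faces for strictly positive cost vectors.
So $w$ is tie-breaking if and only if, for every such cost vector, exactly one of the optimal solutions of (\ref{group}) minimizes $w.$

\begin{TT}\label{linear}
Uniformly in $G$ and $g_0\neq0,$ as $D\to\infty,$
$$
D^{(1/72-o(1))\log D}\le\rho(G,g_0)\le D^{4\log D}.
$$
\end{TT}

\Proof
Choose the components of $w$ independently and uniformly from $\{1,\ldots,|V|^2\}.$
Each edge is orthogonal to $w$ with probability at most $|V|^{-2},$ and there are fewer than $|V|^2$ edges.
Together with (\ref{count}), this proves the upper bound.

Now let $w$ be tie-breaking and $R=\max_g|w(g)|.$
Let $D$ be large and $k=\lfloor L/12\rfloor\ge3.$
Take $B$ from Lemma \ref{bohr}, and put $B^+=B\setminus\{0\}\subseteq C$ and $\beta=D/|B^+|\le20k.$
Choose $x,x'\in(B^+)^k$ independently and uniformly. Let $E$ be the event
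$$
\one x=\one x',\qquad\sum_iw(x_i)=\sum_iw(x_i'),
$$
and let $\gamma=D\Pr(E).$
The pair $(\one x,\sum_iw(x_i))$ takes at most $D(2kR+1)$ values, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{collision}
\gamma\ge1/(2kR+1).
\end{equation}

We claim that whenever $E$ holds, there is a relation
\begin{equation}\label{relation}
(y-\one)x+y'x'=0,\qquad y,y'\in\mathbb{Z}_{\ge0}^k,\quad|y|+|y'|\le k,
\end{equation}
with $(y,y')$ different from $(\one,0)$ and $(0,\one).$
Suppose not. Then $x_i\neq x_j'$ for all $i,j,$ since otherwise $(\one-\delta_i,\delta_j)$ is such a relation. So $t_x\neq t_{x'}.$
These two solutions have the same heavy part.
By Lemma~\ref{bohr} (ii), they are the only solutions of weight at most $2k+1$ supported in the union of their supports.
By Lemma \ref{face} they are adjacent vertices, yet $wt_x=wt_{x'}.$ This proves the claim.

We estimate the probability of such relations by Fourier analysis.
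Let $\xi,\eta$ range over the $D$ homomorphisms $G\to\mathbb{R}/\mathbb{Z},$ and for $0\le\theta\le1$ put
$$
F_\theta(\xi)=\frac1{|B^+|}\sum_{g\in B^+}\exp\bigl(2\pi\mathrm{i}(\xi(g)+\theta w(g))\bigr),\qquad m(\theta)=\max_\xi|F_\theta(\xi)|.
$$
Parseval's identity gives $\sum_\xi|F_\theta(\xi)|^2=\beta,$ and hence $\sum_\xi|F_\theta(\xi)|\le\sqrt{D\beta}.$
By orthogonality,
\begin{equation}\label{energy}
\gamma=\int_0^1\sum_\xi|F_\theta(\xi)|^{2k}\,d\theta\ge\int_0^1m(\theta)^{2k}\,d\theta.
\end{equation}
For a fixed pair $(y,y'),$ the probability that both $E$ and (\ref{relation}) hold is
\begin{equation}\label{joint}
\frac1{D^2}\int_0^1\sum_{\xi,\eta}\prod_{i=1}^kF_\theta(\xi+(y_i-1)\eta)\,\overline{F_\theta(\xi-y_i'\eta)}\,d\theta.
\end{equation}
For the pairs in the claim, neither $y$ nor $y'$ equals $\one,$ so each has a zero entry.
Together they have at least $k\ge3$ zero entries.
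Thus both $|F_\theta(\xi-\eta)|$ and $|F_\theta(\xi)|$ occur among the moduli of the factors, and one of them occurs at least twice.
Keep three such factors and bound the others by $m(\theta).$
The pair $(\xi,\xi-\eta)$ runs over all pairs of homomorphisms, so (\ref{joint}) is at most
$D^{-2}\beta\sqrt{D\beta}\int_0^1m(\theta)^{2k-3}d\theta.$

There are at most $\binom{3k}{k}\le8^k$ pairs $(y,y').$
The claim, H\"older's inequality, and (\ref{energy}) now give
$$
\gamma\le8^k\beta^{3/2}D^{-1/2}\int_0^1m(\theta)^{2k-3}\,d\theta\le8^k\beta^{3/2}D^{-1/2}\,\gamma^{1-3/(2k)}.
$$
Hence $\gamma\le(4^k\beta D^{-1/3})^k\le(20kD^{-1/6})^k.$
By (\ref{collision}), $2kR+1\ge(D^{1/6}/(20k))^k,$ which yields the lower bound. \End

\section{Conclusion}

For $g_0\neq0,$ three measures of the graph of $P(G,g_0)$ grow at three different rates.
Complete subgraphs have at most quadratically many vertices, colorings need $D^{(1+o(1))\log\log D}$ colors,
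and linear colorings need coefficients of size $D^{\Theta(\log D)}.$
None of these rates depends on the structure of the group.
In particular, the chromatic number of these graphs is not bounded by any polynomial in their clique number.
For optimization, Theorem \ref{linear} says that a single perturbation resolving all ties needs $\Theta(\log^2D)$ bits in its largest coefficient.

The upper bounds pass to faces, and so to all corner polyhedra $P(G,H,g_0)$ with $H\subseteq G^+.$
The lower bound in Theorem \ref{chromatic} comes from the size of independent sets, so it holds for the fractional chromatic number as well.
The assumption $g_0\neq0$ cannot simply be dropped.
If $G$ has exponent 2 and the zero solution is excluded, as is customary, then $P(G,0)$ has only the $D-1$ vertices $2e_g.$

Some constants remain undetermined.
We know the exact clique number only for groups of exponent 2, and Corollary \ref{prime} shows that groups of prime order behave differently.
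Does $\omega(G,g_0)/D^2$ have a limit over prime orders?
It would also be of interest to find the constant in the exponent of $\rho(G,g_0),$
and to replace the random choice in Lemma \ref{colorupper} by an explicit one.

\end{document}
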